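# On sharp one-scenario approximation theorems for robust Pareto frontiers of convex–concave problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robust multiobjective problem with $p\ge2$ objectives. The data are convex in the decision and concave in the uncertain parameters, and each function has its own compact convex uncertainty set. Known optimality theorems attach a worst-case scenario to each robust solution. We ask how accurately *one* scenario for the objectives can describe the *whole* robust Pareto frontier. Accuracy is the ratio of gains over a reference point, and the set of robustly attainable gains is assumed compact and full-dimensional. For a general reference point, the best possible factor is $p$. If the reference point bounds the robust frontier, it is asymptotic to $\sqrt{2p}$. If it bounds the costs in all scenarios, it is exactly a spectral constant $\gamma_p$, where $\gamma_2=4/3$, $\gamma_3=(1+\sqrt5)/2$ and $\gamma_p\sim\sqrt p$. We also show that the Huber–Strassen condition, which gives the factor $1$ in tests of two hypotheses, gives no asymptotic improvement on $\sqrt p$ for $p$ hypotheses.

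*2020 Mathematics Subject Classification.* 90C29, 90C17, 90C47, 62G35.

*Key words and phrases.* Robust multiobjective optimization, Pareto frontier, worst-case scenario, least favorable distribution, projection constant.

## 1. Introduction

Let $X$ be a real Banach space and let $p\ge2$. We study the uncertain problem

$$\text{(UMP)}\qquad \text{Minimize }\ (f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to }\ g_j(x,v_j)\le0,\ j=1,\dots,m,$$

where $f_i\colon X\times\mathcal U_i\to\mathbb R$ and $g_j\colon X\times\mathcal V_j\to\mathbb R$. Put

$$\phi_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad \mathcal C:=\{x\in X\mid g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\}.$$

The robust counterpart of (UMP) is

$$\text{(RMP)}\qquad \text{Minimize }\ \phi(x):=(\phi_1(x),\dots,\phi_p(x))\quad\text{subject to }\ x\in\mathcal C .$$

A *scenario* is a point $u\in\mathcal U:=\mathcal U_1\times\dots\times\mathcal U_p$. It determines the problem

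$$(\text{MP}_u)\qquad \text{Minimize }\ f(x,u):=(f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to }\ x\in\mathcal C .$$

Lee and Lee [15] proved optimality conditions for (RMP) which use only one value of each uncertain parameter, provided the data are concave in these parameters. For convex problems it follows that each weakly robust efficient solution is weakly efficient for some $(\text{MP}_u)$. With one objective, this replaces the robust problem by a nominal one with the same value. With several objectives, the object to be found is a frontier, and the scenario changes along it. It is therefore natural to ask how much of the robust frontier one nominal problem can reproduce.

Fix a reference point $b\in\mathbb R^p$. The sets of *gains* over $b$ that are attainable robustly, and in the scenario $u$, are

$$\begin{aligned}A&:=\{y\in\mathbb R^p_+\mid y\le b-\phi(x)\text{ for some }x\in\mathcal C\},\\ A(u)&:=\{y\in\mathbb R^p_+\mid y\le b-f(x,u)\text{ for some }x\in\mathcal C\}.\end{aligned}$$

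Vector inequalities are componentwise. Clearly $A\subset A(u)$. We call $u$ **$\alpha$-representative** if

$$A\subset A(u)\subset\alpha A .$$

Thus every vector of gains available in $(\text{MP}_u)$, once divided by $\alpha$, can be guaranteed against all scenarios, in general by a different decision.

We use two conditions on the reference point.

- **(N)** For each $x\in\mathcal C$ there is $x'\in\mathcal C$ with $\phi(x')\le\phi(x)$ and $\phi(x')\le b$.
- **(B)** $f(x,u)\le b$ for all $x\in\mathcal C$ and $u\in\mathcal U$.

If every feasible point is dominated by a robust efficient one, (N) says that $b$ is at least the nadir point of (RMP). Condition (B) implies (N). It holds with $b=0$ when nonnegative utilities or success probabilities are maximized.

Let $\gamma_p$ be the supremum of

$$\sum_{s,t=1}^n\pi_s\pi_t\max_{1\le i\le p}\xi_{is}\xi_{it}\tag{1.1}$$

over all $n$, all probability vectors $\pi\in\mathbb R^n$, and all $\xi_{is}\ge0$ with $\sum_s\pi_s\xi_{is}^2=1$ for each $i$.

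**Theorem 1.1.** *Assume the convexity, concavity and compactness conditions* (C1)–(C3) *of Section 2.*

1. *There is a $p$-representative scenario. The factor $p$ is best possible.*
2. *Under* (N) *there is a $\beta_p$-representative scenario, where $\beta_2=3/2$ and $\beta_p=\sqrt{2p-2}$ for $p\ge3$. This is best possible for $p=2,3$. For every $p$, the best possible factor exceeds $\sqrt{2p}-3/2$.*
3. *Under* (B) *there is a $\gamma_p$-representative scenario. This is best possible for every $p$. Moreover,*
$$\gamma_2=\frac43,\qquad\gamma_3=\frac{1+\sqrt5}2,\qquad\gamma_p\le\sqrt p,\qquad\lim_{p\to\infty}\frac{\gamma_p}{\sqrt p}=1 .$$

These factors depend only on the number of objectives. The lower bounds already hold for finite-dimensional linear problems. The constraints are kept in robust form, and Remark 5.7 shows that freezing them too raises the factor to $p$.

The reduction of a scalar robust problem to one scenario was studied by Beck and Ben-Tal [1], Jeyakumar and Li [10], and Lee and Son [16]. Kuroiwa and Lee [14], Lee and Lee [15], and Bokrantz and Fredriksson [2] treated individual solutions of multiobjective problems. The classical result on a whole frontier is the theorem of Huber and Strassen [9]. It gives a $1$-representative scenario for tests of two hypotheses described by 2-alternating capacities. Buja [3] studied exactly least favorable experiments with more hypotheses, and [8] surveys the subject. We know of no earlier sharp bound for general robust frontiers.

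For $p$ hypotheses we show that the Huber–Strassen condition still allows the factor $(1-o(1))\sqrt p$. Even $N$ scenarios used together may leave a factor of order $\sqrt{p/\log(2Np)}$ (Theorems 5.5 and 5.6).

Several tools come from other subjects. The upper bound in (1) is a short consequence of a familiar property of Nash's bargaining point [17]. Square-root bounds, and a greedy method related to our proof of (2), occur in the universal set cover problem [11]. Theorem 3.5 is modeled on the ellipsoid proof of the Kadec–Snobar theorem [12]. To estimate $\gamma_p$ we use the rank argument of Bukh and Cox [4] and Deręgowska and Lewandowska [6].

## 2. Preliminaries

We write $e_i$ for the unit vectors of $\mathbb R^p$, $\mathbf 1_I$ for the indicator vector of a set $I$, $\mathbf 1$ for the all-ones vector, and $y_+$ for the positive part of $y$. The following conditions are assumed throughout.

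- **(C1)** The sets $\mathcal U_i$ and $\mathcal V_j$ are nonempty compact convex subsets of Hausdorff topological vector spaces.
- **(C2)** The functions $f_i$ and $g_j$ are convex in $x$, and concave and upper semicontinuous in the uncertain parameter.
- **(C3)** The set $A$ is compact and contains a strictly positive vector.

**Remark 2.1.** Condition (C3) holds if $X$ is reflexive, the data are lower semicontinuous in $x$, the set $\{x\in\mathcal C\mid\phi(x)\le b\}$ is bounded, and some $x_0\in\mathcal C$ satisfies $\phi_i(x_0)<b_i$ for all $i$. The topology of $X$ plays no other role.

We need the following case of Fan's minimax theorem.

**Lemma 2.2** ([7]). *Let $D$ be a nonempty convex set and $K$ a nonempty compact convex subset of a Hausdorff topological vector space. Let $L\colon D\times K\to\mathbb R$ be convex in the first variable, and concave and upper semicontinuous in the second. Then $\inf_D\max_KL=\max_K\inf_DL$.*

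Put $h_i(x,u_i):=b_i-f_i(x,u_i)$. For $\mu\in\mathbb R^p_+$ define

$$H(\mu):=\sup_{x\in\mathcal C}\langle\mu,b-\phi(x)\rangle,\qquad H(\mu,u):=\sup_{x\in\mathcal C}\sum_{i=1}^p\mu_ih_i(x,u_i),$$

and let $\mathcal B:=\{\mu\in\mathbb R^p_+\mid H(\mu)\le1\}$.

**Lemma 2.3.** (i) *For each $\mu\in\mathbb R^p_+$ there is a scenario $u^\mu$ with $H(\mu,u^\mu)=H(\mu)$.*

(ii) *Under* (N), *$H(\mu)=\max_{y\in A}\langle\mu,y\rangle$. The set $\mathcal B$ is compact and convex, contains a strictly positive vector, and is closed downward in $\mathbb R^p_+$. For $y\in\mathbb R^p_+$ and $\alpha>0$,*

$$y\in\alpha A\iff\langle\mu,y\rangle\le\alpha\ \text{ for all }\mu\in\mathcal B.\tag{2.1}$$

*Proof.* (i) Apply Lemma 2.2 to $\sum_i\mu_if_i(x,u_i)$ on $\mathcal C\times\mathcal U$.

(ii) By (N), $(b-\phi(x))_+\in A$ for all $x\in\mathcal C$. This gives the formula for $H$, and (C3) then gives the properties of $\mathcal B$.

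The forward implication in (2.1) is clear. If $y\notin\alpha A$, there is $\nu\in\mathbb R^p$ with $\langle\nu,y\rangle>\alpha\max_{z\in A}\langle\nu,z\rangle$, since $A$ is compact and convex. As $A$ is closed downward in $\mathbb R^p_+$, this maximum equals $H(\nu_+)$. Hence $\langle\nu_+,y\rangle>\alpha H(\nu_+)$. In particular $\nu_+\ne0$, so $H(\nu_+)>0$, and $\mu=\nu_+/H(\nu_+)$ violates the right side of (2.1). □

Suppose that $x^*$ minimizes $\langle\mu,\phi\rangle$ on $\mathcal C$. Then $x^*$ also minimizes $\langle\mu,f(\cdot,u^\mu)\rangle$ on $\mathcal C$, and $u_i^\mu$ is a worst case at $x^*$ whenever $\mu_i>0$. So the $u^\mu$ are scenarios of the kind that occur in the optimality theorems of [14, 15].

## 3. Existence theorems

We begin with an arbitrary reference point.

**Theorem 3.1.** *There is a $p$-representative scenario.*

*Proof.* Let $y^*$ maximize $\prod_iy_i$ on $A$. It is strictly positive. Put $\mu_i=1/y_i^*$.

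Let $x\in\mathcal C$ and $y=b-\phi(x)$. By convexity, $y^*+t(y-y^*)\in A$ for small $t>0$. Differentiating the logarithm of the product at $t=0$ gives $\langle\mu,y\rangle\le p$. Hence $H(\mu,u^\mu)=H(\mu)\le p$.

Every $y\in A(u^\mu)$ is therefore nonnegative with $\sum_iy_i/y_i^*\le p$. So $y\le py^*$, and $y\in pA$. □

Better factors are obtained by combining scenarios that belong to different parts of the frontier.

**Theorem 3.2.** *Under* (N) *there is a $\beta_p$-representative scenario, where $\beta_2=3/2$ and $\beta_p=\sqrt{2p-2}$ for $p\ge3$.*

*Proof.* Multiplying each pair $(f_i,b_i)$ by a positive number, we may assume that $H(e_i)=1$. Then $e_i\in A\cap\mathcal B$ and $\mathcal B\subset[0,1]^p$.

For $k=0,\dots,p$ we construct a $k$-element set $I_k\subset\{1,\dots,p\}$, a number $s_k\ge0$ and a vector $w^k\in s_k\mathcal B$ such that $w^k\le\mathbf 1$, with equality on $I_k$. Start with $I_0=\emptyset$, $s_0=0$ and $w^0=0$. Put

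$$R_k:=\max_{\mu\in\mathcal B}\sum_{i\notin I_k}\mu_i .$$

For $k<p$ we have $R_k\ge1$, and there is a maximizer $\mu^k$ that vanishes on $I_k$. Let $t\ge0$ be the largest number with $w^k+t\mu^k\le\mathbf 1$. Set

$$w^{k+1}=w^k+t\mu^k,\qquad s_{k+1}=s_k+t .$$

Obtain $I_{k+1}$ by adding to $I_k$ one index $i\notin I_k$ with $w_i^{k+1}=1$.

At the end $w^p=\mathbf 1$ and $R_p=0$. Also $s_1\ge1$. Summing the coordinates of $w^p$ gives

$$\sum_{k=0}^{p-1}R_k(s_{k+1}-s_k)=p.\tag{3.1}$$

Let $\beta:=\min_{0\le k\le p}(s_k+R_k)$. Then $1\le\beta\le s_p$ and $R_0\ge\beta$. For $k<p$ and $s\in[s_k,s_{k+1}]$ we have $R_k\ge\max\{\beta-s,1\}$. So (3.1) yields

$$p\ge\beta+\int_1^\beta\max\{\beta-s,1\}\,ds=\begin{cases}2\beta-1,&\beta\le2,\\ \beta^2/2+1,&\beta\ge2.\end{cases}$$

It follows that $\beta\le\beta_p$.

Choose $k$ with $s_k+R_k=\beta$ and write $I=I_k$. Since $\mathbf 1_I\le w^k$, we have $H(\mathbf 1_I)\le s_k$. Define

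$$u_i^*:=u_i^{\mathbf 1_I}\quad(i\in I),\qquad u_i^*:=u_i^{e_i}\quad(i\notin I).$$

If $y\in A(u^*)$, then $\sum_{i\in I}y_i\le s_k$, and $y_i\le1$ for $i\notin I$. Thus for all $\mu\in\mathcal B$,

$$\langle\mu,y\rangle\le\sum_{i\in I}y_i+\sum_{i\notin I}\mu_i\le s_k+R_k=\beta .$$

Now apply (2.1). □

Under (B), scenarios can also be averaged, with different weights for different objectives.

**Lemma 3.3.** *Assume* (B). *Let $\mu^1,\dots,\mu^n\in\mathcal B$ and write $u^s=u^{\mu^s}$. Let $z_{is}\ge0$ satisfy $\sum_s\mu_i^sz_{is}=1$ for each $i$, and put $u_i=\sum_s\mu_i^sz_{is}u_i^s$. Then*

$$H(\mu,u)\le\sum_{s=1}^n\max_i\mu_iz_{is}\qquad\text{for all }\mu\in\mathbb R^p_+ .$$

*Proof.* Let $x\in\mathcal C$. The functions $h_i(x,\cdot)$ are convex and nonnegative. Hence

$$\sum_i\mu_ih_i(x,u_i)\le\sum_s\sum_i(\mu_iz_{is})\,\mu_i^sh_i(x,u_i^s)\le\sum_s\Big(\max_i\mu_iz_{is}\Big)H(\mu^s,u^s).$$

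Finally, $H(\mu^s,u^s)=H(\mu^s)\le1$. □

**Theorem 3.4.** *Under* (B) *there is a $\gamma_p$-representative scenario.*

*Proof.* Let $\mu^1,\dots,\mu^n\in\mathcal B$ be strictly positive. The set $Z$ of arrays $z$ allowed in Lemma 3.3 is nonempty, compact and convex. For $z\in Z$ and a probability vector $\pi$, put

$$L(z,\pi):=\sum_t\pi_t\sum_s\max_i\mu_i^tz_{is}.$$

This function is continuous, convex in $z$ and linear in $\pi$. Given $\pi$, let

$$\sigma_i:=\Big(\sum_s\pi_s(\mu_i^s)^2\Big)^{1/2},\qquad \xi_{is}:=\frac{\mu_i^s}{\sigma_i},\qquad z_{is}:=\frac{\pi_s\mu_i^s}{\sigma_i^2}.\tag{3.2}$$

Then $z\in Z$, and $L(z,\pi)$ is exactly the sum (1.1). Thus $\max_\pi\min_zL\le\gamma_p$.

By Lemma 2.2 and compactness of $Z$, one $z\in Z$ satisfies $L(z,\pi)\le\gamma_p$ for every $\pi$. Lemma 3.3 now gives a scenario $u$ with $H(\mu^t,u)\le\gamma_p$ for all $t=1,\dots,n$.

The sets $\{u\in\mathcal U\mid H(\mu,u)\le\gamma_p\}$ are closed, because $H(\mu,\cdot)$ is lower semicontinuous. We have shown that, as $\mu$ ranges over the strictly positive vectors of $\mathcal B$, they have the finite intersection property. They therefore have a common point $u^*$.

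If $y\in A(u^*)$, then $\langle\mu,y\rangle\le\gamma_p$ for all strictly positive $\mu\in\mathcal B$. Such vectors are dense in $\mathcal B$, so (2.1) gives $y\in\gamma_pA$. □

The factor $\sqrt p$ is reached by an explicit rule: average at most $p$ of the scenarios $u^\mu$, weighting them by the squares of the multipliers.

**Theorem 3.5.** *Assume* (B). *There are $\mu^1,\dots,\mu^p\in\mathcal B$ and a probability vector $\pi$ such that*

$$u_i^*=\frac{\sum_s\pi_s(\mu_i^s)^2\,u_i^{\mu^s}}{\sum_s\pi_s(\mu_i^s)^2},\qquad i=1,\dots,p,$$

*defines a $\sqrt p$-representative scenario.*

*Proof.* Let $(\sigma_1^2,\dots,\sigma_p^2)$ maximize the product of the coordinates on the compact set

$$\operatorname{co}\{(\mu_1^2,\dots,\mu_p^2)\mid\mu\in\mathcal B\}.$$

Its coordinates are positive, and first-order optimality gives $\sum_i\mu_i^2/\sigma_i^2\le p$ for all $\mu\in\mathcal B$. The maximizer lies in the corresponding supporting hyperplane. By Carathéodory's theorem in that hyperplane, $\sigma_i^2=\sum_{s=1}^p\pi_s(\mu_i^s)^2$ for suitable $\pi$ and $\mu^s\in\mathcal B$.

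Apply Lemma 3.3 with $z$ as in (3.2). For $\mu\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$H(\mu,u^*)\le\sum_s\pi_s\max_i\frac{\mu_i\mu_i^s}{\sigma_i^2}\le\Big(\sum_s\pi_s\sum_i\frac{\mu_i^2(\mu_i^s)^2}{\sigma_i^4}\Big)^{1/2}=\Big(\sum_i\frac{\mu_i^2}{\sigma_i^2}\Big)^{1/2}\le\sqrt p .$$

The conclusion follows from (2.1). □

## 4. The constants $\gamma_p$

Let $S=\{1,\dots,n\}$, let $\pi$ be a strictly positive probability vector on $S$, and let $c\colon S\times S\to\{1,\dots,p\}$ be symmetric. Define

$$(T_i\eta)_s:=\sum_{t:\ c(s,t)=i}\pi_t\eta_t .$$

The operator $T_i$ has nonnegative entries and is self-adjoint for $\langle\eta,\eta'\rangle_\pi=\sum_s\pi_s\eta_s\eta'_s$. By the Perron–Frobenius theorem, its largest eigenvalue $\rho_i$ has a nonnegative eigenvector.

**Lemma 4.1.** *The constant $\gamma_p$ is the supremum of $\rho_1+\dots+\rho_p$ over all $n$, $\pi$ and $c$.*

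*Proof.* Indices with $\pi_s=0$ can be deleted from (1.1). For fixed $\pi$ and $\xi$, that sum equals $\max_c\sum_i\langle T_i\xi_i,\xi_i\rangle_\pi$. Now maximize first over the nonnegative unit vectors $\xi_i$. □

So $\gamma_p$ measures the largest sum of spectral radii in a $p$-coloring of the edges of a complete graph. For $p=2$ this is a problem of Nikiforov [18], whose answer $4/3$ was proved by Terpai [19]. The next lemma is the argument of [4, 6] in the form that we need. Expectations refer to independent points $s,t$ of a finite probability space.

**Lemma 4.2.** *Let $Q(s,t)\ge0$, and suppose that the matrix with entries $Q(s,t)^2$ is positive semidefinite of rank at most $R$. Put $q_s=Q(s,s)$. If $0<a\le\mathbb Eq_s$, then*

$$\mathbb E\,(Q(s,t)-a)^2\ge\frac{(\mathbb Eq_s-a)^2}{R}.$$

*Proof.* Positive semidefiniteness gives $Q(s,t)\le\sqrt{q_sq_t}$. Hence $(Q(s,t)+a)^2\le(q_s+a)(q_t+a)$. With $\pi_s$ denoting the probability of $s$, put

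$$G_{st}:=\sqrt{\pi_s\pi_t}\,\frac{Q(s,t)^2-a^2}{\sqrt{(q_s+a)(q_t+a)}} .$$

Then $\sum_{s,t}G_{st}^2\le\mathbb E(Q-a)^2$ and $\operatorname{tr}G=\mathbb Eq_s-a\ge0$. The matrix $G$ is a positive semidefinite matrix of rank at most $R$ minus a positive semidefinite matrix. So it has at most $R$ positive eigenvalues, and $(\operatorname{tr}G)^2\le R\sum_{s,t}G_{st}^2$. □

We regard the triangle as a projective plane of order $1$.

**Theorem 4.3.** (i) *For every $p$,*
$$\gamma_p\le\min\Big\{\sqrt p,\ \sqrt p-\tfrac12+\tfrac32p^{-1/4}\Big\}.$$

(ii) *If a projective plane of order $r$ exists and $p=r^2+r+1$, then*
$$\gamma_p\ge\frac{r+\sqrt{r^2+4}}2>r+\frac1{r+1}>\sqrt p-\frac12 .$$

(iii) *We have $\gamma_2=4/3$, $\gamma_3=(1+\sqrt5)/2$ and $\gamma_p/\sqrt p\to1$.*

*Proof.* Fix admissible $\pi$ and $\xi$. Write $K(s,t)=\max_i\xi_{is}\xi_{it}$ and $\Gamma=\mathbb EK$.

(i) Let $Q(s,t)=(\sum_i\xi_{is}^2\xi_{it}^2)^{1/2}$. Then $K\le Q$ and $\mathbb EQ^2=p$, so $\delta:=\sqrt p-\Gamma\ge0$. For the second bound we may assume that $p>81$ and $\delta\le1/2$.

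Put $M=\mathbb Eq_s$, where $q_s=(\sum_i\xi_{is}^4)^{1/2}$. Points with $q_s=0$ contribute nothing to $\Gamma$ or $M$, and we omit them in the next two displays. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{K^3}{\sqrt{q_sq_t}}\le\sum_i\Big(\mathbb E\frac{\xi_{is}^3}{\sqrt{q_s}}\Big)^2\le\sum_i\mathbb E\xi_{is}^2\ \mathbb E\frac{\xi_{is}^4}{q_s}=M .$$

The inequalities of Hölder and Jensen then give

$$\Gamma\le M^{1/3}\big(\mathbb E(q_sq_t)^{1/4}\big)^{2/3}\le M^{2/3}.$$

Thus $M\ge\Gamma^{3/2}\ge\Gamma$. Lemma 4.2, with $R=p$ and $a=\Gamma$, yields

$$2\delta\sqrt p\ge p-\Gamma^2\ge\mathbb E(Q-\Gamma)^2\ge\frac{\Gamma^2}p\big(\sqrt\Gamma-1\big)^2\ge(1-p^{-1/2})(\sqrt p-2p^{1/4}).$$

Hence $2\delta\ge1-3p^{-1/4}$.

(ii) Identify the $p$ colors with the points of the plane and $S$ with its $p$ lines. Let $\pi$ be uniform. For $s\ne t$, let $c(s,t)$ be the common point of $s$ and $t$. The incidence graph is regular and bipartite, so it has a perfect matching. Let $c(s,s)$ be the point matched with $s$.

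On the $r+1$ lines through $i$, the matrix $pT_i$ has all off-diagonal entries and exactly one diagonal entry equal to $1$. Its other entries vanish. Let $\rho$ be the positive root of $\rho^2-r\rho-1=0$. The vector equal to $\rho-r+1$ at the distinguished line and to $1$ at the other $r$ lines is an eigenvector with eigenvalue $\rho$. Lemma 4.1 gives $\gamma_p\ge\rho$. Finally,

$$\rho=r+\frac1\rho>r+\frac1{r+1}>r+\frac3{8r+4}\ge\sqrt p-\frac12 .$$

(iii) The sequence $\gamma_p$ is nondecreasing, since a row of $\xi$ can be repeated. Projective planes exist for all prime orders. So (i), (ii) and the prime number theorem give $\gamma_p/\sqrt p\to1$.

For the exact values, enlarge the probability space by independent uniform signs $\varepsilon\in\{\pm1\}^p$, and let

$$Q\big((s,\varepsilon),(t,\varepsilon')\big):=\Big|\sum_i\varepsilon_i\varepsilon_i'\xi_{is}\xi_{it}\Big| .$$

The squares of these numbers form a Gram matrix of symmetric $p\times p$ matrices, so we can take $R=p(p+1)/2$. Also $\mathbb EQ^2=\mathbb Eq=p$. Conditioning on $s$, $t$ and the sign of the largest term, Jensen's inequality gives $\mathbb EQ\ge\Gamma$. By Lemma 4.2,

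$$p-2a\Gamma+a^2\ge\frac{2(p-a)^2}{p(p+1)}\qquad(0<a\le p).$$

For $p=2$, the choice $a=1$ gives $\Gamma\le4/3$. For $p=3$, the choice $a=3/\sqrt5$ gives $\Gamma\le(1+\sqrt5)/2$.

The second value is attained by (ii) with $r=1$. The first is attained by

$$\pi=(\tfrac13,\tfrac23),\qquad \xi_1=(\sqrt2,1/\sqrt2),\qquad \xi_2=(0,\sqrt{3/2}).$$

This completes the proof. □

The two upper bounds in (iii) are the known bounds for projection constants of real normed spaces of dimensions two and three; see [5, 6, 13].

## 5. Sharpness theorems

All our lower bounds for Theorem 1.1 come from one family of linear problems. Let $\mathcal M=(\mu^s)_{s\in S}$ be a finite family in $\mathbb R^p_+$ such that each set $S_i:=\{s\mid\mu_i^s>0\}$ is nonempty. The problem $\mathrm P(\mathcal M)$ has variables $x_{is}$ for $s\in S_i$, and

$$\mathcal C=\Big\{x\ \Big|\ \sum_{i:\,s\in S_i}\mu_i^sx_{is}\le1\ \ \forall s\in S\Big\},\qquad f_i(x,u_i)=-\sum_{s\in S_i}u_{is}x_{is},\qquad b=0 .$$

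Here $\mathcal U_i$ is the simplex of probability vectors on $S_i$. The problem $\mathrm P_+(\mathcal M)$ has the additional constraint $x\ge0$, and so it satisfies (B).

In both problems $-\phi_i(x)=\min_{s\in S_i}x_{is}$. Hence

$$A=\{y\in\mathbb R^p_+\mid\langle\mu^s,y\rangle\le1\ \ \forall s\in S\},\tag{5.1}$$

and (C1)–(C3) hold. In $\mathrm P_+(\mathcal M)$, maximizing separately for each $s$ gives

$$H(\mu,u)=\sum_s\max_i\mu_iz_{is},\qquad z_{is}:=\begin{cases}u_{is}/\mu_i^s,&s\in S_i,\\0,&s\notin S_i.\end{cases}\tag{5.2}$$

**Theorem 5.1.** *For each $\alpha<\gamma_p$, some problem $\mathrm P_+(\mathcal M)$ has no $\alpha$-representative scenario.*

*Proof.* By Lemma 4.1, choose $\pi$ and $c$ with $\sum_i\rho_i>\alpha$. Let $\eta_i\ge0$ be an eigenvector of $T_i$ for $\rho_i$, and put $\mu_i^s=\eta_{is}$.

Let $u$ be any scenario. In (5.2) with $\mu=\mu^t$, bound each maximum from below by its term with $i=c(s,t)$. This gives

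$$\sum_t\pi_tH(\mu^t,u)\ge\sum_i\sum_sz_{is}\sum_{t:\ c(s,t)=i}\pi_t\eta_{it}=\sum_i\rho_i\sum_sz_{is}\eta_{is}=\sum_i\rho_i>\alpha .$$

So $\langle\mu^t,y\rangle>\alpha$ for some $t$ and some $y\in A(u)$. By (5.1), $y\notin\alpha A$. □

Without the constraint $x\ge0$, a scenario can only enforce inequalities on disjoint groups of objectives.

**Lemma 5.2.** *For each scenario $u$ of $\mathrm P(\mathcal M)$ there is a finite, possibly empty, family of vectors $\theta^l\in\operatorname{co}\mathcal M$ with pairwise disjoint supports such that*

$$A(u)=\{y\in\mathbb R^p_+\mid\langle\theta^l,y\rangle\le1\text{ for all }l\}.$$

*Proof.* Let $\mathcal K$ be the cone of all $(\theta,d)\in\mathbb R^p_+\times\mathbb R^S_+$ satisfying

$$\theta_iu_{is}=d_s\mu_i^s\qquad(i=1,\dots,p,\ s\in S_i).\tag{5.3}$$

By Farkas' lemma, a vector $y\ge0$ belongs to $A(u)$ if and only if $\langle\theta,y\rangle\le\sum_sd_s$ on $\mathcal K$. It suffices to test the extreme rays of this pointed polyhedral cone.

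Summing (5.3) over $s$ gives $\theta=\sum_sd_s\mu^s$. Thus each extreme ray has a generator with $\sum_sd_s=1$ and $\theta\in\operatorname{co}\mathcal M$.

The componentwise minimum of two elements of $\mathcal K$ again satisfies (5.3). Subtracting it from either element leaves an element of $\mathcal K$. So if two extreme generators have overlapping supports, both are multiples of their minimum. Distinct extreme rays therefore have disjoint supports. □

**Theorem 5.3.** (i) *For each $\alpha<p$, some problem $\mathrm P(\mathcal M)$ has no $\alpha$-representative scenario.*

(ii) *Let $k$ be a positive integer with $k(k+1)/2\le p$. Some problem $\mathrm P(\mathcal M)$ satisfies* (N) *and has no $\alpha$-representative scenario with $\alpha<k$.*

(iii) *For $p=2$, statement* (ii) *holds with $3/2$ in place of $k$.*

*Proof.* In each part, $u$ is an arbitrary scenario and the $\theta^l$ are given by Lemma 5.2. We may assume that their supports cover $\{1,\dots,p\}$, since otherwise $A(u)$ is unbounded.

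(i) Take $\mu^s=e_s+\epsilon\mathbf 1$ for $s=1,\dots,p$, where $\epsilon>0$. Every vector of $\operatorname{co}\mathcal M$ has full support, so there is just one vector $\theta$. Some $i$ has $\theta_i\le1/p+\epsilon$, and hence $e_i/(1/p+\epsilon)\in A(u)$. By (5.1), the factor is at least $(1+\epsilon)/(1/p+\epsilon)$. This tends to $p$ as $\epsilon\to0$.

(ii) Partition $\{1,\dots,p\}$ into rows $J_1,\dots,J_k$ with $|J_j|\ge j$. Let $\mathcal M$ consist of the indicator vectors of all nonempty sets having at most one element in each row. If $\langle\mu^s,y\rangle\le1$ for all $s$, the same is true for $y_+$. So (N) holds. The coordinates of each $\theta^l$ have sum at most $1$ on every row.

Give each $l$ a counter $n_l=0$, and process the rows in order. Before row $j$ is processed, the counters have sum $j-1$. As $|J_j|\ge j$, the support of some $\theta^l$ contains at least $n_l+1$ elements of $J_j$. One of them, say $i$, satisfies $\theta^l_i\le1/(n_l+1)$. Increase $n_l$ by one and set $i_l=i$, replacing any previous value.

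At the end put $y=\sum_{l:\,n_l>0}n_le_{i_l}$. Then $\langle\theta^l,y\rangle\le1$ for all $l$, so $y\in A(u)$. The indices $i_l$ lie in different rows, and $\sum_iy_i=k$. By (5.1), $y\in\alpha A$ forces $\alpha\ge k$.

(iii) Take $\mathcal M=((1,0),(0,1),(\frac12,1))$. Condition (N) holds as in (ii). If the supports are $\{1\}$ and $\{2\}$, then $(1,1)\in A(u)$. Otherwise there is just one $\theta$. It satisfies $\theta_1+\theta_2/2\le1$, so $\theta_i\le2/3$ for some $i$, and $\frac32e_i\in A(u)$. In both cases (5.1) forces $\alpha\ge3/2$. □

The largest $k$ allowed in (ii) exceeds $\sqrt{2p}-3/2$, and it equals $2=\beta_3$ when $p=3$. Theorems 3.1, 3.2, 3.4, 4.3, 5.1 and 5.3 together prove Theorem 1.1.

We now turn to testing. Let $S$ be a finite sample space, and let hypothesis $i$ be a nonempty compact convex set $\mathcal U_i$ of probability vectors on $S$. A *test* is an array $x_{is}\ge0$ with $\sum_ix_{is}\le1$ for each $s$. Its $i$th gain is the success probability $\sum_su_{is}x_{is}$. Requiring $\sum_ix_{is}=1$ would change neither $A$ nor $A(u)$. Conditions (C1)–(C3) and (B) hold, so Theorem 3.4 applies.

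**Corollary 5.4.** *In every such testing problem there are distributions $u_i^*\in\mathcal U_i$ with the following property. For every test $x$ there is a test $x'$ such that*

$$\min_{u_i\in\mathcal U_i}\sum_su_{is}x'_{is}\ge\frac1{\gamma_p}\sum_su^*_{is}x_{is},\qquad i=1,\dots,p .$$

Call $\mathcal U_i$ a *Huber–Strassen class* if it consists of all probability measures bounded above by a monotone set function $\kappa$ with $\kappa(\emptyset)=0$, $\kappa(S)=1$ and

$$\kappa(E\cup F)+\kappa(E\cap F)\le\kappa(E)+\kappa(F).$$

For two such classes, Corollary 5.4 holds with the factor $1$ by [9].

The set of all distributions supported on a nonempty set $S_i$ is a Huber–Strassen class: let $\kappa(E)$ be $1$ if $E$ meets $S_i$, and $0$ otherwise. So if all the $\mu^s$ are indicator vectors, $\mathrm P_+(\mathcal M)$ is a testing problem with Huber–Strassen classes. The omitted variables $x_{is}$, $s\notin S_i$, do not affect the gains.

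**Theorem 5.5.** *Suppose that a projective plane of order $r\ge1$ exists, and let $p=r^2+r+1$. There is a testing problem with $p$ Huber–Strassen classes in which every $\alpha$-representative scenario has*

$$\alpha\ge r+\frac1{r+1}>\sqrt p-\frac12\ge\gamma_p-\frac32p^{-1/4}.$$

*In particular, the factor $3/2$ can be necessary for three hypotheses.*

*Proof.* Let $S$ be the set of lines and $\mu^s=\mathbf 1_s$. Each point of a line $s$ lies on $r$ other lines, and each of those meets $s$ only in that point. By (5.2),

$$\sum_tH(\mu^t,u)=\sum_s\Big(r\sum_{i\in s}u_{is}+\max_{i\in s}u_{is}\Big)\ge\Big(r+\frac1{r+1}\Big)\sum_s\sum_{i\in s}u_{is}=\Big(r+\frac1{r+1}\Big)p .$$

There are $p$ lines, so (5.1) gives the first inequality. The others follow from Theorem 4.3. □

Adding hypotheses cannot lower the best factor of a testing problem, since the original sets $A$ and $A(u)$ are coordinate projections of the new ones. Hence the worst factor for Huber–Strassen classes is $(1-o(1))\sqrt p$ as $p\to\infty$ through all integers.

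The next theorem shows that a moderate number of additional scenarios helps little.

**Theorem 5.6.** *For all $p\ge2$ and $N\ge1$, there is a testing problem with $p$ Huber–Strassen classes such that, for any scenarios $u^1,\dots,u^N$,*

$$\bigcap_{l=1}^NA(u^l)\subset\alpha A\quad\Longrightarrow\quad\alpha\ge\frac1{12}\sqrt{\frac p{\log(2Np)}} .$$

*Proof.* Put $\ell=\log(2Np)>1$. Since always $\alpha\ge1$, we may assume that $\ell\le p$. Let $k=\lfloor\sqrt{p\ell}\rfloor$. Partition $\{1,\dots,p\}$ into $k$ rows, each of size at least $\lfloor p/k\rfloor\ge p/(2k)$. Let $S$ consist of all sets with exactly one element in each row, and take $\mathrm P_+(\mathcal M)$ with $\mu^s=\mathbf 1_s$.

Choose $\tau=\{\tau_1,\dots,\tau_k\}\in S$ uniformly at random, with $\tau_j$ in row $j$. Define a test by $x_{is}=1/|s\cap\tau|$ for $i\in s\cap\tau$, and $x_{is}=0$ otherwise.

Fix $l$ and $j$, and condition on $\tau_j=i$. By Jensen's inequality, the $i$th gain in the scenario $u^l$ is at least $1/(1+W)$, where

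$$W:=\sum_{j'\ne j}\ \sum_{s\ni\tau_{j'}}u^l_{is}.$$

The terms of the outer sum are independent and lie in $[0,1]$. The mean of each is the reciprocal of a row size. Thus $\mathbb EW\le2k^2/p\le2\ell$. Since $e^w\le1+2w$ on $[0,1]$, we get $\mathbb Ee^W\le e^{4\ell}$. Therefore

$$\mathbb P(W\ge5\ell)\le e^{-\ell}=\frac1{2Np}.$$

There are at most $Np$ pairs $(l,j)$. So some $\tau$ satisfies $W<5\ell$ for all of them. Then $\mathbf 1_\tau/(6\ell)$ belongs to every $A(u^l)$. By (5.1), $\alpha\ge k/(6\ell)\ge\sqrt{p/\ell}/12$. □

**Remark 5.7.** Suppose that the constraint parameters are frozen too, and that some $\hat x$ satisfies $\max_{v_j}g_j(\hat x,v_j)<0$ for all $j$. The factor $p$ is still attainable. Indeed, with $\mu$ as in the proof of Theorem 3.1, there are Lagrange multipliers $\lambda_j\ge0$ such that

$$\langle\mu,b-\phi(x)\rangle-\sum_j\lambda_j\max_{v_j}g_j(x,v_j)\le p\qquad\text{for all }x\in X .$$

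Lemma 2.2 then gives $(u^*,v^*)$ such that $\langle\mu,b-f(x,u^*)\rangle\le p$ whenever $g_j(x,v_j^*)\le0$ for all $j$. The proof of Theorem 3.1 concludes as before.

This factor cannot be improved, even with certain objectives and nonnegative gains. Take $f_i(x)=-x_i$, $b=0$, the constraints $0\le x_i\le p$, and the constraint $\langle v,x\rangle\le1$ with $v$ ranging over the probability simplex. Then $A=[0,1]^p$, while each frozen problem admits $pe_i$ for some $i$.

We end with two examples. The first explains why we compare gains rather than costs.

**Example 5.8.** Let $p=2$ and $n\ge2$. Let $\mathcal U_1=\mathcal U_2$ be the probability simplex in $\mathbb R^n$, and put

$$f_i(x,u_i)=\sum_{s=1}^nu_{is}x_{is},\qquad\mathcal C=\{x\ge0\mid n^sx_{1s}+n^{-s}x_{2s}\ge1,\ s=1,\dots,n\}.$$

Then $n^t\phi_1+n^{-t}\phi_2\ge1$ on $\mathcal C$ for every $t$. Given $u$, choose $t$ with $u_{1t}\le1/n$. Set $x_{1s}=n^{-s}$ for $s\ge t$, set $x_{2s}=n^s$ for $s<t$, and let the other entries vanish. Then $x\in\mathcal C$ and

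$$n^tf_1(x,u_1)+n^{-t}f_2(x,u_2)\le3/n .$$

So $\phi(x')\le\alpha f(x,u)$ with $x'\in\mathcal C$ forces $\alpha\ge n/3$. For ratios of nonnegative costs, no factor depending only on $p$ exists.

**Example 5.9.** Let $\mathcal C=[0,1]$, $\mathcal U_1=[0,1]$, $b=0$, and

$$f_1(x,u_1)=-(1-u_1+2u_1x),\qquad f_2(x)=-(1-x).$$

Condition (B) holds. The robust gains are $(\min\{1,2x\},1-x)$, so

$$A=\{y\in\mathbb R^2_+\mid y_1\le1,\ \tfrac12y_1+y_2\le1\}.$$

In the scenario $u_1$, the gains fill the segment from $(1-u_1,1)$ to $(1+u_1,0)$. The least admissible factor is therefore

$$\max\Big\{1+u_1,\ \frac{3-u_1}2\Big\}.$$

At every robust efficient solution $x\in[0,\frac12)$, the only worst case is $u_1=1$, and this scenario gives the factor $2$. The best scenario for the whole frontier is $u_1=1/3$, and it gives exactly $\gamma_2=4/3$.

## References

[1] A. Beck and A. Ben-Tal, *Duality in robust optimization: primal worst equals dual best*, Oper. Res. Lett. **37** (2009), 1–6.

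[2] R. Bokrantz and A. Fredriksson, *Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization*, arXiv:1308.4616.

[3] A. Buja, *Simultaneously least favorable experiments. Part I*, Z. Wahrsch. Verw. Gebiete **65** (1984), 367–384.

[4] B. Bukh and C. Cox, *Nearly orthogonal vectors and small antipodal spherical codes*, Israel J. Math. **238** (2020), 359–388.

[5] B. L. Chalmers and G. Lewicki, *A proof of the Grünbaum conjecture*, Studia Math. **200** (2010), 103–129.

[6] B. Deręgowska and B. Lewandowska, *A simple proof of the Grünbaum conjecture*, J. Funct. Anal. **285** (2023), 109950.

[7] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

[8] M. Fauß, A. M. Zoubir and H. V. Poor, *Minimax robust detection: classic results and recent advances*, IEEE Trans. Signal Process. **69** (2021), 2252–2283.

[9] P. J. Huber and V. Strassen, *Minimax tests and the Neyman–Pearson lemma for capacities*, Ann. Statist. **1** (1973), 251–263.

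[10] V. Jeyakumar and G. Y. Li, *Strong duality in robust convex programming: complete characterizations*, SIAM J. Optim. **20** (2010), 3384–3407.

[11] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, *Universal approximations for TSP, Steiner tree, and set cover*, in: Proc. 37th ACM Symposium on Theory of Computing, 2005, pp. 386–395.

[12] M. I. Kadec and M. G. Snobar, *Certain functionals on the Minkowski compactum*, Mat. Zametki **10** (1971), 453–457.

[13] H. König and N. Tomczak-Jaegermann, *Norms of minimal projections*, J. Funct. Anal. **119** (1994), 253–280.

[14] D. Kuroiwa and G. M. Lee, *On robust convex multiobjective optimization*, J. Nonlinear Convex Anal. **15** (2014), 1125–1136.

[15] G. M. Lee and J. H. Lee, *On nonsmooth optimality theorems for robust multiobjective optimization problems*, J. Nonlinear Convex Anal. **16** (2015), 2039–2052.

[16] G. M. Lee and P. T. Son, *On nonsmooth optimality theorems for robust optimization problems*, Bull. Korean Math. Soc. **51** (2014), 287–301.

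[17] J. F. Nash, *The bargaining problem*, Econometrica **18** (1950), 155–162.

[18] V. Nikiforov, *Eigenvalue problems of Nordhaus–Gaddum type*, Discrete Math. **307** (2007), 774–780.

[19] T. Terpai, *Proof of a conjecture of V. Nikiforov*, Combinatorica **31** (2011), 739–754.
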